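# Sampled Recursive Models Decide Exactly PSPACE

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive model is a language model that can call itself on subtasks in fresh contexts. Yang, Srebro and Li showed that, with polynomial context and error-free greedy decoding, such models decide all of EXPTIME, whereas summarization stops at PSPACE. We determine what remains when tokens are sampled. Suppose every token has probability at least $\varepsilon$. Then, for any generator and any context window, a run from a prompt of length $\ell$ is unlikely to make more than $\varepsilon^{-O(\ell)}$ calls and still halt. It follows that, at every fixed positive temperature, recursive Transformers with polynomial context decide only PSPACE, whatever error correction they perform. Conversely, all of PSPACE can be computed reliably. A constant-size Transformer tolerates adversarial faults at a small constant rate per context window, including faults that forge or destroy calls and returns. We also give a matching lower bound on the number of calls, and extend the upper bound to agentic systems in which a subtask can restate the original question.

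## 1 Introduction

Recursion lets a language model carry out a long computation while reading only a short context. The model writes a subtask, solves it in a fresh context, and keeps only the answer. Yang, Srebro and Li (2026), henceforth YSL, proved that the gain can be exponential. With polynomial context, chain of thought decides P, summarization decides PSPACE, and recursion decides EXPTIME. They also proved that no deterministic recursive scaffold improves on plain `call` and `return`.

These constructions generate doubly exponentially many tokens and assume that all of them are correct. Yet a softmax sampler gives every token positive probability at every step. YSL name error accumulation as a risk, and suggest that isolated contexts mitigate it. How much of the power of recursion survives errors?

One might expect all of it to survive. A context can ask each question three times and take a majority, which keeps the error small at any depth (von Neumann, 1956). That argument assumes that every call returns. In a recursive model, however, the calls themselves are written by the noisy generator.

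We show that termination is the obstacle. In a sufficiently long run, noise eventually poses the original question as a subtask. A computation that is too long therefore contains many copies of itself and does not finish. We turn this observation into a tail bound that holds for every generator, including one tuned to the edge of nontermination. The bound does not depend on the size of the context window. It confines sampled recursion to PSPACE, which summarization already reaches.

Up to that limit, recursion can be made reliable. We construct a Transformer that uses the length of its own prompt as a depth counter. Faults can increase this counter, but each increase costs another fault. The model halts almost surely and answers correctly with high probability, with no help from a scaffold. Table 1 gives the resulting picture.

| Decoding | No recursion | Constant depth | Unbounded depth |
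|---|---|---|---|
| Greedy, error-free (YSL) | P | PSPACE | EXPTIME |
| Every token has probability $\ge 2^{-\mathrm{poly}(n)}$ | $\subseteq$ BPP | PSPACE | **PSPACE** |
| Every token has probability $\ge 1/\mathrm{poly}(n)$ | $\subseteq$ BPP | $\subseteq$ BPP | **PSPACE** |

*Table 1. Languages decided by recursive models with polynomial context.*

## 2 Sampled Recursive Models

We use the stack semantics of YSL. We also specify what happens on malformed or overlong contexts, which do not arise in their constructions.

**Recursive Model.** The finite vocabulary $\Sigma$ contains the delimiters `<call>`, `</call>`, `<return>`, `</return>` and the *answer tokens* $0,1,\bot$. A *generator* $\pi$ assigns to each string $s$ a distribution $\pi(\cdot\mid s)$ on $\Sigma$. The *window* is an integer $S\ge3$ or $S=\infty$.

The state is a stack of strings, called *frames*. Initially it holds a delimiter-free root prompt of length at most $S-2$. If the top frame $s$ has $|s|\ge S$, it overflows and returns $\bot$. Otherwise a token $\sigma\sim\pi(\cdot\mid s)$ is appended, with two special cases.

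- **Call.** If $\sigma$ is `</call>` and $s$ contains `<call>`, the suffix starting at the last `<call>` is removed. The string between these two delimiters is pushed as a new frame. It is that frame's *prompt*.
- **Return.** If $\sigma$ is `</return>` and $s$ contains `<return>`, the frame returns the string between the last `<return>` and $\sigma$.

A returning frame is popped and its answer is appended to its parent. The run halts when the root returns. Every prompt and every answer has length at most $S-2$, and no prompt contains `<call>`.

Let $N$ be the number of frames created, including the root. We set $N=\infty$ if the run does not halt.

**Sampling.** A generator has *floor* $\varepsilon$ if $\pi(\sigma\mid s)\ge\varepsilon$ for all $\sigma$ and $s$.

Our Transformers are those of YSL: constant size, average-hard attention, and $O(\log S)$ precision. Positional embeddings are computable in polynomial time, and a start token precedes each frame. Logits have magnitude $S^{O(1)}$, so softmax sampling at a fixed temperature $\tau>0$ has floor $2^{-S^{O(1)}}$.

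**Deciding a Language.** An input $x$ of length $n$ is turned into a root prompt in polynomial time. Our constructions only add a start marker and padding. A model *decides* a language if, on every input, it halts with the correct bit with probability at least $2/3$. Almost-sure halting is not required. It decides the language *at depth $D$* if this event can also be required to use a stack of at most $D$ frames.

A generator may depend on $n$. It is *efficient* if its probabilities can be computed to $\kappa$ bits in time $\mathrm{poly}(n,|s|,\kappa)$.

**Faults.** Our positive result allows a stronger form of noise. Fix a deterministic policy $f:\Sigma^*\to\Sigma$. A *fault* is a generated token that differs from $f(s)$.

An execution is *$\eta$-faulty* if there are numbers $\varepsilon_i$ with $\sum_{i<S}\varepsilon_i\le\eta$ such that, given the entire past, a fault at frame $s$ has probability at most $\varepsilon_{|s|}$. The wrong token is arbitrary and may depend on the entire past. An example is adversarial corruption at rate $\eta/S$ per token.

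## 3 Computational Power of Sampled Recursive Models

### 3.1 The Reasoning Horizon

The first result limits how long a sampled model can reason and still finish. It makes no computational assumption about the generator.

**Theorem 1 (Horizon Bound).** *Consider any generator with floor $\varepsilon$, any window, and any root prompt of length $\ell$. For all $t\ge1$,*
$$\Pr[t\le N<\infty]\le\frac{2\varepsilon^{-(\ell+6)}}{\sqrt t}.\tag{1}$$
*Moreover, for every integer $r\ge1$,*
$$\Pr[t\le N<\infty]\le e^{-\varepsilon^2r}+\frac{2\varepsilon^{-(2r+8)}}{\sqrt t}.\tag{2}$$

The proof (Appendix A) studies the runs with one fixed prompt and answer. Their generating function satisfies a fixed-point equation in a single variable. Noise can insert two further such runs into any frame, which makes this equation strongly convex. Strong convexity then limits the weight of long runs.

### 3.2 Main Result

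**Theorem 2 (Sampled Recursive Models).** *Fix a rational temperature $\tau>0$. For recursive models with a polynomial window $S$ and no bound on depth or tokens, the following are equivalent.*

1. *$L\in\mathsf{PSPACE}$.*
2. *$L$ is decided by a constant-size Transformer sampled at temperature $\tau$.*
3. *$L$ is decided by an efficient generator with floor $\Omega(1/S)$.*
4. *$L$ is decided by an efficient generator with floor $2^{-\mathrm{poly}(n)}$.*
5. *$L$ is decided by an efficient generator, possibly greedy, that still decides $L$ after any change of at most $2^{-p(n)}$ in total variation to each next-token distribution, for some polynomial $p$.*

*More generally, let $R(n)\ge n$ be space-constructible. An efficient generator with window at most $R$ and floor $2^{-R}$ decides only languages in $\mathsf{SPACE}(R^{O(1)})$.*

The proof is in Appendix B.

**Remark 1: The precision that EXPTIME requires.** Unless PSPACE equals EXPTIME, no recursive model for an EXPTIME-complete language is stable under exponentially small perturbations. If that language requires space $2^{n^{\Omega(1)}}$, the floor must be doubly exponentially small. This is the scale that a union bound over the entire YSL computation would demand.

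**Remark 2: Prompt prefixing.** In YSL's Variant 1, each frame is read with the root prompt as a prefix. A frame with an empty prompt then looks exactly like the root, so (1) applies with $\ell=0$. Halting runs with more than $O(\varepsilon^{-12})$ frames are unlikely. With a polynomial window and floor $1/\mathrm{poly}(n)$, this variant can therefore be simulated in BPP, although without noise it is as strong as the basic model.

### 3.3 Fault Tolerance

The lower bounds in Theorem 2 come from a threshold theorem.

**Theorem 3 (Fault-Tolerant Recursive Models).** *For every $L\in\mathsf{PSPACE}$ there are a constant-size Transformer and a polynomial $d=d(n)\ge n$ with the following property. Start from the prompt $\square^d\triangleright x\,\square^{d-n}$, with a window $S\ge4d+11$. For $\eta\le1/20000$, every $\eta$-faulty execution of the Transformer's greedy policy halts almost surely. It returns the correct bit with probability at least $1-400\eta$.*

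Faults may truncate a subtask, invent one, end a frame early, or return text that corrupts the parent. Appendix C handles all of these.

The same construction shows how close Theorem 1 is to optimal. Let $H(\ell,\varepsilon)$ be the supremum of those $t$ for which some generator with floor $\varepsilon$, some window, and some prompt of length at most $\ell$ give $\Pr[t\le N<\infty]\ge1/2$.

**Corollary 4 (Horizon Law).** *Fix a vocabulary with at least one token besides the seven reserved ones. For all sufficiently small $\varepsilon$,*
$$\log H(\ell,\varepsilon)=\Theta\big(\ell\log(1/\varepsilon)\big)\qquad\text{for }3\le\ell\le\varepsilon^{-1/2},$$
$$\Omega(1/\varepsilon)\le\log H(\infty,\varepsilon)\le O\big(\varepsilon^{-2}\log(1/\varepsilon)\big).$$

In particular, a constant error rate per token gives a constant horizon. The rate in Theorem 3 cannot be improved from a constant per window to a constant per token.

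### 3.4 Bounded Recursion Depth

**Proposition 5 (Shallow Sampled Models).** *With floor $\varepsilon$, the expected number of tokens generated at depth at most $D$ is at most $2(2/\varepsilon^2)^D$. Hence efficient generators with floor $1/\mathrm{poly}(n)$ decide only languages in BPP at constant depth. With floor $2^{-\mathrm{poly}(n)}$, constant depth suffices for PSPACE.*

Depth thus remains useful under sampling. At inverse-polynomial error rates, it lets the model correct its own errors and raises its power to PSPACE. Corollary 4 and Proposition 5 are proved in Appendix D.

## 4 Generalization to Agentic Systems

The proof of Theorem 1 uses empty calls, which a scaffold could forbid. We now show that the limitation does not depend on this syntax.

### 4.1 Re-entrant Systems

A *sampled agentic system* is a recursive agentic system in the sense of YSL whose generators may be random. Each frame has a local state of at most $S$ symbols, initially determined by its prompt. The prompt may name one of several agents.

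In one random step, a frame changes its state, calls a prompt, or returns an answer. After a call, it resumes in a state determined by its saved state and the answer. Step probabilities depend only on the local state and are efficiently computable. At most $2^{O(S)}$ steps separate consecutive calls or returns.

**Definition (Re-entrancy).** The system is *$\alpha$-re-entrant* for a root prompt $x$ if the following holds for every prompt $u$ that can occur, every answer $a$ that $u$ can return, and each bit $b$. With probability at least $\alpha$, a frame started on $u$ calls $x$, calls $x$ again, and returns $a$, when both calls are answered by $b$.

This holds with $\alpha=\varepsilon^{O(S)}$ whenever a generator with floor $\varepsilon$ can request these three actions in $O(S)$ tokens and the scaffold carries them out. The scaffold may use any call format, preserve questions, and invoke tools.

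### 4.2 Upper Bound

**Theorem 6 (Re-entrant Systems).** *In an $\alpha$-re-entrant system, for each bit $b$ and all $t\ge1$,*
$$\Pr[\text{the root returns }b\text{ and }t\le N<\infty]\le\frac{2}{\sqrt{\alpha t}}.$$
*If $S=\mathrm{poly}(n)$ and $\alpha\ge2^{-\mathrm{poly}(n)}$ on every input, the system decides only languages in PSPACE.*

The proof is in Appendix E.

A deterministic scaffold can ignore its generator and execute the YSL simulation of EXPTIME itself. So, unless PSPACE equals EXPTIME, plain `call` and `return` is no longer optimal among agentic systems once the generator samples.

## 5 Discussion

### 5.1 What Escapes the Bound

To exceed PSPACE, a system must prevent some subtasks from reopening the root problem, or make this more than exponentially unlikely. Greedy, top-$k$ and nucleus decoding assign probability zero to some tokens, so Theorem 1 does not apply to them directly. Theorem 2 still applies if their correctness is stable under small perturbations. A scaffold that enforces a decreasing depth counter is not re-entrant and falls outside Theorem 6.

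### 5.2 Limitations

The results concern expressive power, and the horizons involved are far beyond practical budgets. We do not show that the fault-tolerant policy can be learned. For prompts of unrestricted length, Corollary 4 leaves a roughly quadratic gap in $\log H$.

## 6 Related Work

**Recursion in Language Modeling.** The model and its error-free hierarchy are due to YSL, building on the analysis of summarization by Yang et al. (2025). Zhang et al. (2025) use recursion to decompose long inputs, and Yang, Li, McAllester and Srebro (2026) study its generalization. For sampling within a single sequence, Du et al. (2023) analyze termination and Nowak et al. (2024) simulate probabilistic Turing machines.

**Probabilistic Recursion.** A sampled recursive model with a finite window is a recursive Markov chain (Etessami and Yannakakis, 2009). The closest results to Theorem 1 are the running-time tail bounds of Brázdil et al. (2015) and the square-root perturbation bound of Stewart et al. (2015). Our convexity argument follows this line of work. Their constants are exponential in the number of states, hence doubly exponential in $S$, which is too weak to give PSPACE. Our bounds are independent of the number of states. Counting by inserting a fixed pattern is reminiscent of Kesten (1963).

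**Reliable Computation.** Recursive voting goes back to von Neumann (1956), whose circuits have reliable wiring. Meyerson et al. (2025) apply voting to language models under a reliable controller. Çapuni and Gács (2021) construct a reliable Turing machine with faulty control. Our limit on the useful prompt length is analogous to Eigen's (1971) error threshold for replication.

**Classical Computation Theory.** Cook (1971) showed that a stack raises space $S$ to time $2^{O(S)}$. Ruzzo (1980) showed that time-bounded stack machines can be simulated in small space. Lemma 8 is a weighted version of this known fact. We prove it using the decomposition of trees by Strahler number employed by Esparza et al. (2010).

## 7 Conclusion

Sampled recursive models with polynomial context decide exactly PSPACE. Voting can correct wrong answers at any depth, but it cannot stop noise from restarting the computation. This bounds the reasoning horizon in terms of the prompt length and the error rate alone. Within that horizon, a constant-size Transformer can protect both its data and its control flow.

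## A Proof of Theorem 1

### A.1 Runs and Skeletons

A halting run is a finite ordered tree of frames. Each frame records its prompt, its random choices, and its answer. The *weight* $w$ of a run is the product of the probabilities of its choices. The *type* of a frame, and of the subrun rooted there, is the pair (prompt, answer). The total weight of runs of type $(u,a)$ is the probability that prompt $u$ returns $a$. A parent depends on a subrun only through its type.

Fix a type $v$. A *skeleton* $T$ is obtained from a run of type $v$ by replacing every maximal proper subrun of type $v$ with a *hole*. Let $|T|$ be its number of remaining frames, $k(T)$ its number of holes, and $w(T)$ the weight of its remaining choices. Define
$$g(\theta)=\sum_{\text{runs of type }v}w\,\theta^N,\qquad F(\theta,z)=\sum_Tw(T)\,\theta^{|T|}z^{k(T)}.$$
Every run of type $v$ is uniquely a skeleton with a run of type $v$ in each hole. Thus $g(\theta)=F(\theta,g(\theta))$.

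The derivative $F_\theta(1,z)$ counts skeletons with one marked frame. Similarly, $\frac12F_{zz}(1,z)$ counts skeletons with two marked holes. In both, every unmarked hole has weight $z$.

**Lemma 7.** *Suppose $F_\theta(1,z)\le A\cdot\frac12F_{zz}(1,z)$ for $0<z<g(1)$. Then the runs of type $v$ with at least $t$ frames have total weight at most $2\sqrt{A/t}$, for all $A,t\ge1$.*

*Proof.* Put $q=g(1)\le1$ and $\varphi(z)=F(1,z)$. We may assume $q>0$ and $t>1$.

The iterate $\varphi^j(0)$ is the weight of runs in which type $v$ is nested at most $j$ deep. These iterates increase to $q=\varphi(q)$. Hence the left derivative satisfies $\varphi'(q)\le1$. Otherwise $\varphi(z)<z$ for some $0<z<q$, and all iterates would stay below $z$.

Let $\theta=1-1/t$ and $y=g(\theta)$, so that $0<y<q$. Taylor's theorem at $q$, applied to each monomial, gives
$$\varphi(y)\ge q-\varphi'(q)(q-y)+\tfrac12\varphi''(y)(q-y)^2\ge y+\tfrac12\varphi''(y)(q-y)^2.$$
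On the other hand, $1-\theta^m\le(1-\theta)m$ gives
$$\varphi(y)-y=F(1,y)-F(\theta,y)\le\frac1tF_\theta(1,y)\le\frac At\cdot\tfrac12\varphi''(y).$$
The number $\varphi''(y)$ is finite because $y<q$. It is positive by the hypothesis, since $F_\theta(1,y)\ge y>0$. Therefore $(q-y)^2\le A/t$.

Finally, $q-y=\sum w\,(1-\theta^N)$, and $1-\theta^N>1/2$ whenever $N\ge t$. ∎

### A.2 Null Calls

Take $v=(\emptyset,\emptyset)$, where $\emptyset$ is the empty string. Call the runs of this type *null*.

Given a skeleton with a marked frame, insert two holes at the very beginning of that frame's life. Each is created by generating `<call></call>`. There is room, because the prompt has length at most $S-2$. Each call removes its two tokens and receives the empty answer. The frame then equals its prompt again, so all later choices keep their probabilities.

The result is a skeleton whose weight is at least $\varepsilon^4$ times the original weight. Mark the two new holes. This map is injective: the marked frame is their parent, and deleting them recovers the skeleton. So Lemma 7 applies with $A=\varepsilon^{-4}$, and
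$$\text{the null runs with }N\ge t\text{ have total weight at most }2\varepsilon^{-2}/\sqrt t.\tag{3}$$

### A.3 Arbitrary Prompts

Let $x$ be a root prompt of length $\ell$. Any halting run from $x$ can be wrapped in a null run. An empty frame generates `<call>`$x$`</call>`, receives the answer, and generates `<return></return>`. There is room, because $x$ and the answer both have length at most $S-2$. This map is injective and multiplies weights by at least $\varepsilon^{\ell+4}$. With (3), it proves (1).

For (2), group the root frame's generated tokens into consecutive pairs. Given the past, the frame ends within the next pair with probability at least $\varepsilon^2$, since `<return></return>` ends it. So it generates more than $2r$ tokens with probability at most $e^{-\varepsilon^2r}$.

Now take a halting run whose root generates at most $2r$ tokens. Let an empty root generate the same tokens, with the same subruns. The calls agree because $x$ has no delimiters, and the shorter frame does not overflow earlier. If the original root overflowed, let the new root continue with `<return></return>`, stopping if it overflows too.

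This map is injective, since replaying the tokens from $x$ recovers the original run. It preserves $N$ and multiplies weights by at least $\varepsilon^{2r+2}$. Applying (1) to the empty prompt proves (2). ∎

## B Proof of Theorem 2

### B.1 Simulating Short Runs

**Lemma 8.** *Consider a recursive model or sampled agentic system with efficient step probabilities and local states of $O(S)$ symbols, where $S\ge n$. Given $T=2^r$, one can compute in space $\mathrm{poly}(S,r)$ a number $\widetilde P$ such that*
$$\Pr[\text{return }1\text{ within }T\text{ steps}]-\tfrac1{20}\le\widetilde P\le\Pr[\text{return }1].$$

*Proof.* Let $X_{s,a}$ be the probability that a frame in state $s$ eventually returns $a$. There are $2^{O(S)}$ such variables. Conditioning on one step gives
$$X=c+MX+Q(X,X).$$
Here the vector $c$ describes returns, the matrix $M$ describes ordinary steps, and the bilinear map $Q$ describes a call followed by the parent's continuation. All coefficients are nonnegative. Halting runs correspond to derivation trees of this system, with one node per step.

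Define the *rank* of a node as follows. A leaf has rank zero, and a unary node has its child's rank. A binary node has the larger of its children's ranks, plus one if they are equal. A tree of rank $k$ has at least $2^k$ leaves.

In a tree of rank $k$, the nodes of rank $k$ form a path from the root. This leads to the recurrence
$$Z_0=\sum_{j<T}M^jc,\qquad Z_k=\sum_{j<T}M_k^{\,j}\,Q(Z_{k-1},Z_{k-1}),$$
where $M_kz=Mz+Q(Y_{k-1},z)+Q(z,Y_{k-1})$ and $Y_k=Z_0+\dots+Z_k$. The vector $Y_r$ counts each tree at most once, and it counts every tree with at most $T$ nodes. We need its entry for the root prompt and the answer $1$.

Since $\sum_{j<T}M_k^j=\prod_{i<r}(I+M_k^{2^i})$, this entry has a uniform arithmetic circuit of depth $O(r^2)$. The circuit has no subtraction. Its products have two inputs and its sums have $2^{O(S)}$ inputs.

Replace every step probability by a nonnegative dyadic lower approximation within $2^{-\kappa}$. This loses probability at most $T2^{O(S)-\kappa}$ over $T$ steps. Then evaluate the circuit in floating point with $\kappa$-bit mantissas, always rounding down. Each level at most doubles the relative error and adds $2^{O(S)-\kappa}$. So $\kappa=O(S+r^2)$ makes the total loss at most $1/20$.

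The magnitude of an exponent at most doubles, plus $O(S)$, at each level. Exponents therefore have polynomially many bits, and depth-first evaluation uses space $\mathrm{poly}(S,r)$. ∎

### B.2 The Equivalences

Suppose the window is at most $R$ and the floor is $2^{-R}$. By (1), some $t=2^{O(R^2)}$ gives $\Pr[t\le N<\infty]\le1/20$. A halting run with fewer than $t$ frames takes at most $2t(R+1)$ steps.

Apply Lemma 8 with $r=O(R^2)$. On inputs in the language, $\widetilde P\ge2/3-1/10>1/2$. On other inputs, $\widetilde P\le1/3$. This proves the general space bound and the implication $4\Rightarrow1$.

Statements 2 and 3 are special cases of 4. Statement 5 implies 4 by mixing in the uniform distribution with weight $2^{-p(n)}$.

Statement 1 implies 3 and 5 by Theorem 3 with $\varepsilon_i=1/(20000S)$. It implies 2 by Theorem 3 and the choice of logits in Appendix C.4. ∎

## C Proof of Theorem 3

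### C.1 Recursive Construction

Let $\Delta$ be an alphabet of *data tokens*, disjoint from the reserved tokens. Fix rules $\rho_0,\rho_1:\Delta^3\to\Delta$ and a map $\mathrm{acc}:\Delta\to\{0,1\}$. For $w\in\Delta^m$ with $m\ge3$, define $w^b\in\Delta^{m-2}$ by $w^b_j=\rho_b(w_j,w_{j+1},w_{j+2})$. Put
$$\mathrm{val}(w)=\begin{cases}\mathrm{acc}(w_1),&m\in\{1,2\},\\ \mathrm{NAND}\big(\mathrm{val}(w^0),\mathrm{val}(w^1)\big),&m\ge3.\end{cases}$$

**Normal Form.** PSPACE equals alternating polynomial time (Chandra et al., 1981). So $L$ has a single-tape machine that receives one choice bit per step, possibly ignoring it, such that
$$x\in L\iff\exists b_1\forall b_2\cdots\forall b_d:\ \text{the machine accepts}.$$
Here $d\ge n$ is an even polynomial bound, and the machine finishes with its head parked at cell zero.

Attach the machine's state to the scanned cell, and let $\triangleright$ be the initial content of cell zero. One step updates each cell by a rule $\rho_b$ applied to that cell and its neighbors. Two layers of NAND form an OR of ANDs. Therefore $\mathrm{val}(\square^d\triangleright x\,\square^{d-n})=1$ exactly when $x\in L$.

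**Policy.** Fix $K\ge6$. Theorem 3 uses $K=6$. For an arbitrary frame $s$, let its *head* be its longest prefix of data tokens. Let $m$ be the length of the head and $c$ the number of answer tokens in $s$. The policy applies the first matching rule.

1. If $s$ contains `<return>`, finish as follows. Emit `</return>` if $s$ ends in `<return>` followed by a bit. Emit the bit $v(s)$ if $s$ ends in `<return>`. Otherwise emit `<return>`.
2. If $m\le2$ or $c\ge K$, emit `<return>`.
3. If $s$ ends in `<call>` followed by $j\ge0$ data tokens, emit $\rho_b(s_{j+1},s_{j+2},s_{j+3})$ when $j<m-2$, and `</call>` otherwise. Here $b=0$ if $c<3$, and $b=1$ otherwise.
4. Emit `<call>`.

For $m\in\{1,2\}$, set $v(s)=\mathrm{acc}(s_1)$. For $m\ge3$, let $v(s)$ be the NAND of the majorities of $s_{m+1},s_{m+2},s_{m+3}$ and of $s_{m+4},s_{m+5},s_{m+6}$. Tokens other than $1$ are read as $0$. Where this leaves $v(s)$ undefined, any bit will do.

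Throughout this appendix, the execution is $\eta$-faulty with
$$\eta\le\frac1{8(K+1)^4}.\tag{4}$$
For $K=6$, the bound $\eta\le1/20000$ suffices.

### C.2 Termination

A frame is *dirty* if a token generated in that frame itself is a fault. Otherwise it is *clean*. By rule 1 and the overflow rule, a clean frame can return only a single answer token, whatever its children do.

An *incident* of a frame is one of its own faults or the return of a dirty child. The frame's *debt* $B$ starts at zero. A fault adds one to it, and the return of a dirty child adds that child's final debt. The frame's *fuel* is the number of data tokens in its prompt, or $1$ if there are none.

**Lemma 9.** *If a frame with fuel $k$ makes a call at debt $B$, the child has fuel at most $k-1+B$.*

*Proof.* Classify the data tokens in a frame. They are *inherited* if they belong to its prompt, *honest* if it appended them by rule 3 without a fault, and *foreign* otherwise. In particular, all data tokens appended as part of an answer are foreign.

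Frames change only at their right end. So, by rule 1, no honest token stands after a `<return>`. No inherited token stands after a `<call>`.

We first show that every foreign token originated in a fault counted in $B$. We use induction on time, noting that calls and returns move tokens without copying them. The claim is clear for the frame's own faults. Data in an answer comes from a dirty child, where it stood after a `<return>`. There are two cases.

- It was foreign in the child. Then it is counted in the child's debt, which is now added to $B$.
- It was inherited by the child. Then the preceding `<return>` was also in the child's prompt. Before the call, the token stood in the parent after both a `<call>` and a `<return>`. It was therefore foreign there and is already counted.

Thus the frame holds at most $B$ foreign tokens.

Now consider the prompt being passed to a child. Suppose it contains an honest token, and take the last one. When that token was emitted, the unfinished prompt reached length at most $m-2$. The head consists of inherited and foreign tokens, and every later data token of the new prompt is foreign. These two groups of foreign tokens are disjoint. So the child's fuel is at most $k-2+B$.

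Suppose instead that it contains no honest token. Then $B\ge1$, because a call made before any incident contains $m-2\ge1$ honest tokens. The child's fuel is at most $B\le k-1+B$. ∎

**Lemma 10.** *The run halts almost surely. Given the history at its creation, each frame returns dirty with probability at most $4(K+1)\eta$.*

*Proof.* Incidents divide a frame's life into *epochs*. A call triggered by a faulty `</call>` belongs to the epoch that this fault opens.

Every other call in an epoch removes no answer token and, if the child is clean, adds one. By rule 2, an epoch therefore contains at most $K+1$ calls, and the frame generates finitely many tokens during it. These tokens form at most $K+1$ stretches in which the frame's length strictly increases. So the epoch ends in a fault with conditional probability at most $p=(K+1)\eta$.

Set
$$\lambda=4(K+1),\qquad\beta=4p\lambda,\qquad\gamma=p\lambda+(K+1)\beta.$$
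By (4), $\gamma\le20(K+1)^3\eta\le1/2$. We claim that, given any history at its creation, a frame with final debt $B$ satisfies
$$\mathbb E\big[\lambda^B\,\mathbf 1\{\text{it returns dirty}\}\big]\le\beta.\tag{5}$$

We prove (5) restricted to subruns of height at most $h$, by induction on $h$. The case $h=0$ is vacuous. Define
$$W_i=\begin{cases}\lambda,&\text{if epoch }i\text{ ends in a fault},\\ \lambda^{B'},&\text{if it ends in the return of a dirty child of debt }B'\text{ and height below }h,\\ 0,&\text{otherwise.}\end{cases}$$
Given the history at the start of the epoch, $W_i$ has expectation at most $\gamma$. Faults contribute at most $p\lambda$ of this.

A dirty frame has some number $j\ge1$ of incidents, at least one of which is its own fault. Summing over $j$ and the position of this fault bounds the restricted expectation by
$$\sum_{j\ge1}j\,p\lambda\,\gamma^{j-1}=\frac{p\lambda}{(1-\gamma)^2}\le\beta.$$
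Letting $h\to\infty$ proves (5). Since a dirty frame has $B\ge1$, it also gives the claimed probability bound $\beta/\lambda=4p$.

Now drop the height restriction from $W_i$. Its conditional expectation is still at most $\gamma$. By Lemma 9, a frame with fuel $k$ satisfies
$$\mathbb E\sum_{\text{children}}\lambda^{\text{fuel}}\le(K+1)\lambda^{k-1}\sum_{j\ge0}\gamma^j\le\tfrac12\lambda^k.$$
The sum includes children that never return. Summing over depths shows that the expected number of frames ever created is finite.

Each frame has at least $j$ incidents with probability at most $\gamma^j$, and it generates finitely many tokens in each epoch. So almost surely the whole run has finitely many steps. ∎

### C.3 Correctness

Call a frame with prompt $w\in\Delta^m$, $m\ge1$, *good* if it returns $\mathrm{val}(w)$ and its subrun has at least $(K-1)^{\lfloor(m-1)/2\rfloor}$ frames.

**Lemma 11.** *If $S\ge2m+K+3$, then, given any history at its creation, such a frame fails to be good with probability at most $8(K+1)^2\eta$.*

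*Proof.* Let $\delta=4(K+1)^2\eta$. By Lemma 10, the first epoch ends in an incident with probability at most $p+4Kp\le\delta$. We prove the bound $2\delta$ by induction on $m$. For $m\le2$, a frame without incidents is good.

For $m\ge3$, a frame without incidents does not overflow. It calls $w^0$ three times and $w^1$ another $K-3$ times, and receives one answer token from each call. If at most one child fails to be good, both majorities are correct and the subrun has enough frames. The frame is then good.

The inductive bound holds conditionally on every history. So the failure probability is at most
$$\delta+\binom K2(2\delta)^2\le\delta+2K^2\delta^2\le2\delta,$$
where the last step uses (4). ∎

Taking $K=6$ and $m=2d+1$ gives the window $4d+11$ and error at most $392\eta$.

### C.4 Transformer Construction

Place the start token at position $1$, and use the positional embedding $(1,j,j^2,1/j)$. Each of the following operations takes constantly many layers on every string.

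- **Search.** Given flags $\phi_j\in\{0,1\}$, the scores $2\phi_j-1/j$ and $2\phi_j+1/j$ select the last and the first flagged position, respectively. The retrieved flag tells whether one exists.
- **Read.** For a computed position $i$ in the current prefix, the score $2ij-j^2$ selects position $i$.
- **Local computation.** ReLU layers compute linear combinations and finite tables. For integers, they also compute $\mathbf 1\{a<b\}=\mathrm{ReLU}(b-a)-\mathrm{ReLU}(b-a-1)$.

Searches detect `<return>` and locate the frame's first and last non-data tokens. These give $m$ and the index $j$ of rule 3. If the frame has no non-data token, the policy needs only the test $|s|\le2$.

To obtain $\min(c,6)$, first flag all answer tokens. Then, five times in succession, flag the answer tokens strictly preceded by a token flagged in the previous round. Reads supply the constantly many tokens used by the rules, and a finite table selects $f(s)$. All values have $O(\log S)$ bits. This completes the proof of Theorem 3. ∎

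**Logits for Sampling.** For each $\sigma\in\Sigma$, let $\phi_\sigma=\mathbf 1\{\sigma=f(s)\}$. A head with score $(2\phi_\sigma-1)j$ retrieves the position $|s|+1$ if $\phi_\sigma=1$, and the position $1$ otherwise. Let the logit of $\sigma$ be $C$ times the sum of this position and $\phi_\sigma$.

The token $f(s)$ then leads every other token by $C(|s|+1)$. Sampling at temperature $\tau$ is $\eta$-faulty with
$$\eta\le|\Sigma|\sum_{i\ge1}e^{-Ci/\tau},$$
which is below $1/20000$ for a sufficiently large constant $C$.

## D Proofs of Corollary 4 and Proposition 5

*Proof of Corollary 4.* The upper bounds follow from (1), and from (2) with $r=\lceil2/\varepsilon^2\rceil$.

For the lower bounds, use the policy of Appendix C with arbitrary rules $\rho_b$, a data prompt of length $\ell$, and window $S=2\ell+K+3$. Give each token other than $f(s)$ probability $\varepsilon$. This generator has floor $\varepsilon$, and its execution is $\eta$-faulty with $\eta=|\Sigma|S\varepsilon$. Whenever (4) holds, Lemma 11 gives
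$$H(\ell,\varepsilon)\ge(K-1)^{\lfloor(\ell-1)/2\rfloor}.$$

For $\ell\le\varepsilon^{-1/2}$, take $K=\lfloor\varepsilon^{-1/10}\rfloor$. Then $\eta(K+1)^4=O(\varepsilon^{1/10})$, so (4) holds for small $\varepsilon$. For unrestricted prompts, take $K=6$ and $\ell=\lfloor c_0/\varepsilon\rfloor$ with a sufficiently small constant $c_0>0$. ∎

*Proof of Proposition 5.* By the pairing argument of Appendix A.3, each frame generates at most $2/\varepsilon^2$ tokens in expectation, given the history at its creation. The same bound holds for its number of calls. The expected number of tokens generated at depth $j$ is therefore at most $(2/\varepsilon^2)^j$. Summing over $j\le D$ proves the first claim.

For constant $D$ and $\varepsilon\ge1/\mathrm{poly}(n)$, simulate the run. Stop if its depth exceeds $D$ or its token count exceeds $100$ times this bound. Markov's inequality and sampling with polynomially many bits leave a success probability above $0.6$. This gives a BPP algorithm.

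Finally, Theorem 3 of YSL decides each PSPACE language at constant depth, with a polynomial window and $2^{\mathrm{poly}(n)}$ tokens. Add uniform noise at a sufficiently small rate $2^{-\mathrm{poly}(n)}$. By a union bound, no fault occurs with probability at least $2/3$. ∎

The remaining BPP entry of Table 1 is immediate, since a run without calls generates at most $S$ tokens.

## E Proof of Theorem 6

Use the runs and skeletons of Appendix A.1 with $v=(x,b)$. Fix $0<z<g(1)$.

Cut a skeleton at a marked frame. This produces an outer part $C$, with a slot of some type $(u,a)$, and an inner part that fills the slot. If the marked frame is the root, $C$ consists of the slot alone.

For a fixed $C$, the possible inner parts have total weight at most $1$ when each hole has weight $z$. Indeed, raising $z$ to $g(1)$ gives the probability that $u$ returns $a$. Hence
$$F_\theta(1,z)\le\sum_Cw(C)\,z^{k(C)}.$$

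Now fill the slot with a frame that calls $x$ twice, receives $b$ twice, and returns $a$. Its two children are holes; mark them. By re-entrancy, these fillings have total weight at least $\alpha$. Different outer parts give different marked skeletons, because the parent of the marked holes identifies the slot. Therefore
$$\tfrac12F_{zz}(1,z)\ge\alpha\sum_Cw(C)\,z^{k(C)}\ge\alpha F_\theta(1,z).$$
Lemma 7 with $A=1/\alpha$ gives the tail bound.

For $t=1600/\alpha$, the runs that return $1$ with at least $t$ frames have probability at most $1/20$. All other runs returning $1$ take at most $t\,2^{O(S)}=2^{\mathrm{poly}(n)}$ steps. Lemma 8 now decides the language in polynomial space, as in Appendix B.2. ∎
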